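# Tracking a Regularization Path of Smooth Losses with Two Gradients per Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

One gradient per iteration can serve all the experts inside an adaptive online algorithm. We ask whether it can also serve all regularization weights. In each round the learner outputs a decision for every $b\in[0,1]$, and that decision is judged on $f_t+br$. Here $r$ is a known bounded convex regularizer, and the bounded Lipschitz convex losses $f_t$ are fixed in advance. A query returns the value and gradient of $f_t$ at one point. For a given interval length $\tau$, we show that the best dimension-free adaptive regret with one query per round is $\widetilde\Theta(\tau^{3/5})$, even for smooth losses. With two queries and smooth losses, a randomized algorithm attains $O(\sqrt{\tau\log T})$ for all weights at once, with high probability. Without smoothness, no constant number of queries improves the exponent $3/5$. We determine the corresponding exponents for every fixed number of regularizers. We also show that, with a constant number of queries, these dimension-free rates require randomization and cannot hold for all $\tau$ simultaneously.

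## 1 Introduction

In online convex optimization, a learner picks $\mathbf x_t$ from a convex set $\mathcal D\subseteq\mathbb R^d$ in each of $T$ rounds and pays $f_t(\mathbf x_t)$ for a convex loss $f_t$ [Hazan, 2016]. When the environment drifts, a standard measure is the strongly adaptive regret $\mathrm{SAR}(\tau)$, the largest regret over intervals of length $\tau$ [Daniely *et al.*, 2015]. Algorithms for it combine experts that start at different times. Wang *et al.* [2018] showed that these experts can share one gradient through a surrogate loss and still obtain $\mathrm{SAR}(\tau)=O(\sqrt{\tau\log T})$.

The starting time is not the only choice one would like to postpone. In the matrix regression experiment of Wang *et al.* [2018], the loss includes a regularizer whose weight $b$ is set by hand. In batch learning, one would compute the solutions for all $b$, the *regularization path*, and choose afterwards. Can one gradient per iteration be shared along the whole path?

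Let $\mathbf r:\mathcal D\to[0,1]^m$ be a known vector of convex regularizers. In round $t$, the learner first commits to a decision $\mathbf x_t(\mathbf b)$ for every $\mathbf b\in[0,1]^m$. It then makes at most $k$ queries to $f_t$, possibly adaptively. Each query returns the value and a (sub)gradient at a point of $\mathcal D$. The regret of weight $\mathbf b$ on an interval $I$ is

$$
\mathrm R_I(\mathbf b)=\sum_{t\in I}F_{t,\mathbf b}(\mathbf x_t(\mathbf b))-\min_{\mathbf u\in\mathcal D}\sum_{t\in I}F_{t,\mathbf b}(\mathbf u),\qquad F_{t,\mathbf b}=f_t+\mathbf b^\top\mathbf r .
$$

We want to control the *path adaptive regret*

$$
\mathrm{PAR}(\tau)=\sup_{\mathbf b\in[0,1]^m}\ \max_{I\subseteq[T],\,|I|\le\tau}\mathrm R_I(\mathbf b).
$$

A surrogate built at $\mathbf x_t$ suffices for SAR because only the loss at $\mathbf x_t$ is charged. Here every point of the path is charged. Running a separate learner at each point of a grid of mesh $\tau^{-1/2}$ solves the problem, but takes about $\tau^{m/2}$ gradients per round.

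**Contribution.** For fixed $m$, a constant number of queries, a given $\tau$ and an oblivious adversary, we determine the optimal dimension-free rate up to logarithmic factors:

| Queries per round | Lipschitz losses | Smooth Lipschitz losses |
|---|---|---|
| $k=1$ | $\tau^{(m+2)/(m+4)}$ | $\tau^{(m+2)/(m+4)}$ |
| constant $k\ge2$ | $\tau^{(m+2)/(m+4)}$ | $\tau^{\max\{1/2,\ m/(m+2)\}}$ |

For smooth losses and one regularizer, two gradients give the entire path the bound $O(\sqrt{\tau\log T})$ that Wang *et al.* [2018] obtain for a single weight. Two regularizers, as in the elastic net, cost at most another logarithmic factor. The algorithms rest on two ideas.

- Experts are indexed by the center of a quadratic penalty instead of by a weight. A grid of mesh $h$ then loses only $O(h^2)$ per round, wherever the path has kinks.
- The experts form a tree, and each round corrects one edge of it. For smooth losses, a large correction pulls the two ends of the edge together, which limits the total size of the corrections on every run.

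We also prove that no path learner with a constant number of queries is strongly adaptive, that is, near-optimal for all $\tau$ at once. Throughout, we count queries to $f_t$ and do not charge for computations involving the known function $\mathbf r$.

## 2 Related Work

Hazan and Seshadhri [2007] introduced adaptive regret. Daniely *et al.* [2015] and Jun *et al.* [2017] obtained bounds that scale with the interval length, and Wang *et al.* [2018] reduced their cost to one gradient per round. These works concern one sequence of decisions. Cooperative online learning has many learners, but charges only those that are active and receive feedback in a round [Cesa-Bianchi *et al.*, 2020]. A second query is known to help under bandit feedback [Agarwal *et al.*, 2010; Lu *et al.*, 2024]. In our problem it helps although the first query already returns an exact gradient.

For a fixed objective and one weight, an $\varepsilon$-approximate path has $\Theta(\varepsilon^{-1/2})$ pieces in the worst case [Giesen *et al.*, 2012; see also Mairal and Yu, 2012; Ndiaye *et al.*, 2019]. Such methods place their grid by examining the objective, which an online learner cannot do. Dong *et al.* [2025] fit the path of a fixed objective by stochastic gradient descent over a basis of functions, with an error that depends on how well the basis represents the path. We know of no earlier minimax regret bound for a whole path under a query limit.

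Several tools below are borrowed. The shifted quadratic penalty comes from augmented Lagrangians [Rockafellar, 1976]. The tree estimator is multilevel Monte Carlo for parametric problems [Heinrich, 2001] with a random level [Rhee and Glynn, 2015]. Smoothness controls gradient differences as in variance reduction [Johnson and Zhang, 2013] and stability analysis [Hardt *et al.*, 2016]. The meta algorithm combines Prod [Cesa-Bianchi *et al.*, 2007] with Fixed Share [Herbster and Warmuth, 1998]. The lower bounds use Assouad's method [Tsybakov, 2009], maxima of affine functions [Nemirovski and Yudin, 1983], and the unnoticed-change argument of Daniely *et al.* [2015].

## 3 Algorithms

We describe the common structure first and then the two surrogate losses. Proofs are in the supplementary material. We write $\|\cdot\|$ for the Euclidean norm, $\Pi$ for Euclidean projection, and $\mathbb E_t$ for expectation given the rounds before $t$. Constants hidden by $O(\cdot)$ depend only on $m$.

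**Assumption 1.** *The set $\mathcal D$ is compact and convex, with diameter at most 1. The components of $\mathbf r$ are continuous and convex, with values in $[0,1]$. Each $f_t$ is convex, with $|f_t|\le1$ and $\|\nabla f_t\|\le1$ on $\mathcal D$. The losses, and the subgradient returned at each point, are fixed before the game.*

**Assumption 2 (smoothness).** *Each $f_t$ is convex on $\mathbb R^d$ and has a 1-Lipschitz gradient.*

Other constants reduce to these by rescaling. Assumption 2 is used only where stated. It implies [Nesterov, 2004, Theorem 2.1.5]

$$
\|\nabla f_t(\mathbf x)-\nabla f_t(\mathbf x')\|^2\le(\nabla f_t(\mathbf x)-\nabla f_t(\mathbf x'))^\top(\mathbf x-\mathbf x').\tag{1}
$$

### 3.1 Experts and Meta Algorithm

Consider the tree of dyadic subcubes of $[-1,1]^m$ with depths $0,\dots,J$. It has $N=2^{mJ}$ leaves. Let $\boldsymbol\theta_v$ be the center of node $v$. The expert at $v$ works in the convex set

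$$
\mathcal Z=\{(\mathbf x,\mathbf s):\mathbf x\in\mathcal D,\ \mathbf r(\mathbf x)\le\mathbf s\le\mathbf 1\},
$$

whose squared diameter is at most $1+m$. In round $t$ it receives an affine surrogate $L_{v,t}$ and takes a gradient step on $L_{v,t}(\mathbf x)+\frac12\|\mathbf s-\boldsymbol\theta_v\|^2$. Each weight $\mathbf b$ has its own meta algorithm, which combines the leaves and makes no queries.

**Algorithm 1** The meta algorithm for weight $\mathbf b$

1. Round $\mathbf b$ to the nearest point of $\{0,1/T,\dots,1\}^m$. Set $\gamma=1/(T+1)$, and $p_{v,1}=1/N$ for every leaf $v$.
2. In round $t$, output $\mathbf x_t(\mathbf b)=\sum_vp_{v,t}\mathbf x_{v,t}$.
3. Set $\hat\ell_{v,t}=L_{v,t}(\mathbf x_{v,t})+\mathbf b^\top\mathbf s_{v,t}$ and $W_t=\sum_vp_{v,t}(1-\eta\hat\ell_{v,t})$.
4. Update $p_{v,t+1}=(1-\gamma)\,p_{v,t}(1-\eta\hat\ell_{v,t})/W_t+\gamma/N$.

**Algorithm 2** The algorithm for expert $v$

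1. Start at any $(\mathbf x_{v,1},\mathbf s_{v,1})\in\mathcal Z$.
2. On receiving $L_{v,t}$, set
$$(\mathbf x_{v,t+1},\mathbf s_{v,t+1})=\Pi_{\mathcal Z}\big(\mathbf x_{v,t}-\eta\nabla L_{v,t},\ (1-\eta)\mathbf s_{v,t}+\eta\boldsymbol\theta_v\big).$$

The quadratic penalty is useful for the following reason.

**Lemma 1.** *For every $\mathbf b\in[0,1]^m$ and $\mathbf u\in\mathcal D$, there is a leaf $v$ such that, for all $\mathbf s$,*

$$
\mathbf b^\top(\mathbf s-\mathbf r(\mathbf u))\le\tfrac12\|\mathbf s-\boldsymbol\theta_v\|^2-\tfrac12\|\mathbf r(\mathbf u)-\boldsymbol\theta_v\|^2+\tfrac m2\,4^{-J}.
$$

Each surrogate below comes with a variance factor $K_J\ge\max\{1,2^{(m-2)J}\}$, where $K_0=1$. Given $\tau\le T$ and $\delta\in(0,1)$, let $\Lambda=\ln(3(T+1)^{m+2}/\delta)$. Take $J$ to be the largest nonnegative integer with

$$
16^JK_J\le\frac{\tau}{(4+2m)\Lambda}.\tag{2}
$$

If there is none, then $\tau=O(\Lambda)$ and our bounds hold for any learner. Otherwise set $K=K_J$, $\varepsilon=4^{-J}$ and $\eta=\Lambda/(\varepsilon\tau)$. These choices give

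$$
\frac\Lambda\eta=\varepsilon\tau\ge1,\qquad \frac{\eta K}{\varepsilon}\le\frac1{4+2m},\qquad N\le\tau.\tag{3}
$$

With unlimited queries, expert $v$ would receive its own tangent plane

$$
A_{v,t}(\mathbf u)=f_t(\mathbf x_{v,t})+\nabla f_t(\mathbf x_{v,t})^\top(\mathbf u-\mathbf x_{v,t})\le f_t(\mathbf u).
$$

Our surrogates equal this plane in expectation. For an affine function $L$, let $M(L)=\max\{\|\nabla L\|,\max_{\mathcal D}|L|\}$. Note that $M(A_{v,t})\le2$.

**Lemma 2.** *Suppose Assumption 1 holds, and that $\mathbb E_tL_{v,t}=A_{v,t}$ and $M(L_{v,t})\le2K/\varepsilon$ for every leaf $v$ and round $t$. With probability at least $1-2\delta/3$,*

$$
\mathrm{PAR}(\tau)\le O(\varepsilon\tau)+4\eta V,\qquad V=\max_{\text{leaf }v}\ \max_{|I|\le\tau}\ \sum_{t\in I}M(L_{v,t})^2 .
$$

By (3), a bound $V=O(K\tau)$ therefore gives $\mathrm{PAR}(\tau)=O(\varepsilon\tau)$.

### 3.2 One Gradient for General Convex Functions

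Our first algorithm is RPSL-1 (**R**egularization **P**ath with **S**urrogate **L**osses). In round $t$ it draws a uniform leaf $v_t$ and queries $f_t$ at $\mathbf x_{v_t,t}$. It sets $L_{v_t,t}=NA_{v_t,t}$, and $L_{v,t}=0$ for all other leaves. Internal nodes are unused, and $K_J=2^{mJ}$.

**Theorem 1.** *Under Assumption 1, RPSL-1 with inputs $\tau,T,\delta$ makes one query per round and, with probability at least $1-\delta$, satisfies*

$$
\mathrm{PAR}(\tau)=O\Big(\tau^{\frac{m+2}{m+4}}\Lambda^{\frac2{m+4}}\Big).
$$

### 3.3 Two Gradients for Smooth Functions

In RPSL-1 each gradient benefits only one expert. RPSL-2 sends one surrogate to a whole subtree. Define

$$
S=\sum_{j=0}^J2^{j(m-2)/2},\qquad K_J=S^2,\qquad \pi_v=\frac{2^{-j(m+2)/2}}{S}\quad\text{for }v\text{ of depth }j.
$$

There are $2^{mj}$ nodes of depth $j$, so $\pi$ is a probability distribution on the tree. Let $v'$ denote the parent of $v$, with the convention $A_{v',t}=0$ when $v$ is the root.

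In round $t$, draw $v_t\sim\pi$. Query $f_t$ at the points of $v_t$ and of its parent, if it has one. Then set

$$
L_{v,t}=\begin{cases}(A_{v_t,t}-A_{v_t',t})/\pi_{v_t},& v=v_t\text{ or }v\text{ is a descendant of }v_t,\\ 0,&\text{otherwise.}\end{cases}\tag{4}
$$

The expectation telescopes along the branch from the root to $v$, so $\mathbb E_tL_{v,t}=A_{v,t}$.

Deep edges are sampled rarely, so their corrections carry large multipliers. Moreover, without strong convexity a child may lie far from its parent. The next lemma shows that their sampled *gradients* are nevertheless close on average. Write $\mathbf d_{v,t}=\nabla f_t(\mathbf x_{v,t})-\nabla f_t(\mathbf x_{v',t})$.

**Lemma 3.** *Under Assumptions 1 and 2, on every run of RPSL-2, every node $v$ of depth $j\ge1$ and every interval with $|I|\le\tau$ satisfy*

$$
\frac1{\pi_v}\sum_{t\in I:\ v_t=v}\|\mathbf d_{v,t}\|^2\le(1+2m)\,4^{-j}\tau .
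$$

**Theorem 2.** *Under Assumptions 1 and 2, RPSL-2 with inputs $\tau,T,\delta$ makes at most two queries per round and, with probability at least $1-\delta$, satisfies*

$$
\mathrm{PAR}(\tau)=\begin{cases}O(\sqrt{\tau\Lambda}),&m=1,\\ O(\sqrt{\tau\Lambda}\,\log2\tau),&m=2,\\ O\big(\tau^{\frac m{m+2}}\Lambda^{\frac2{m+2}}\big),&m\ge3.\end{cases}
$$

The guarantee is uniform in $\mathbf b$, so the weight may be chosen after seeing the data. For $m=1$, the algorithm keeps $O(\tau^{1/4})$ experts.

## 4 Lower Bounds

The following bounds concern the expected regret of one weight on one interval, so they also apply to $\mathbb E\,\mathrm{PAR}(\tau)$. Learners may be randomized, except in part (d). The constants $c>0$ and $\tau_0$ depend only on $m$.

### 4.1 A Given Interval Length

**Theorem 3.** *Let $k\ge1$ and $T\ge\tau\ge\tau_0$. In each case below, there are a domain of dimension polynomial in $k\tau$ and an affine $\mathbf r$ with the following property. For every learner with at most $k$ queries per round, some $\mathbf b$ and some losses satisfying Assumption 1 make $\mathbb E\,\mathrm R_{[1,\tau]}(\mathbf b)$ at least*

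- *(a) $c\,\tau^{(m+2)/(m+4)}$, with smooth losses, if $k=1$;*
- *(b) $c\,\tau(k\tau)^{-2/(m+2)}$, with smooth losses;*
- *(c) $c\,\tau(k\tau)^{-2/(m+4)}$, with nonsmooth losses;*
- *(d) $c\,\tau k^{-2/m}$, with smooth losses, if the learner is deterministic.*

Linear losses force regret $\Omega(\sqrt\tau)$ already at $\mathbf b=\mathbf 0$ [Hazan, 2016]. Together with this bound, parts (a)–(c) match Theorems 1 and 2 up to logarithmic factors and establish the table in Section 1.

### 4.2 All Interval Lengths at Once

The algorithm of Wang *et al.* [2018] does not need to know $\tau$. Ours do, and this cannot be avoided.

**Theorem 4.** *Let $k\ge1$ and $1\le\tau\le T$. There are a domain of dimension $O(k\tau)$ and an affine $\mathbf r$ with the following property. For every learner with at most $k$ queries per round, some $\mathbf b$ and some losses satisfying Assumptions 1 and 2 give either*

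$$
\mathbb E\,\mathrm R_{[1,T]}(\mathbf b)\ge cT(k\tau)^{-2/m}\qquad\text{or}\qquad\mathbb E\,\mathrm R_I(\mathbf b)\ge c\tau\ \text{ for some }|I|=\tau .
$$

For constant $k$ and $\alpha\in(0,1)$, taking $\tau=\lceil T^{(1-\alpha)/4}\rceil$ rules out any dimension-free bound $|I|^\alpha\,\mathrm{poly}(\log T)$ that holds for all intervals and weights.

## 5 Conclusion

One gradient per iteration can be shared across starting times, but sharing it across regularization weights has a polynomial price in high dimension. For smooth losses, at most two regularizers and a given interval length, a second gradient removes that price. We leave open the exact logarithmic factors and the rates for strongly convex and exp-concave losses.

## Supplementary Material

### A Proofs of the Upper Bounds

#### A.1 Proof of Lemma 1

Let $v$ be a leaf containing $\boldsymbol\theta^*=\mathbf r(\mathbf u)-\mathbf b\in[-1,1]^m$, so that $\|\boldsymbol\theta^*-\boldsymbol\theta_v\|^2\le m4^{-J}$. With $\mathbf e=\mathbf s-\mathbf r(\mathbf u)$,

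$$
\tfrac12\|\mathbf s-\boldsymbol\theta_v\|^2-\tfrac12\|\mathbf r(\mathbf u)-\boldsymbol\theta_v\|^2=\mathbf b^\top\mathbf e+(\boldsymbol\theta^*-\boldsymbol\theta_v)^\top\mathbf e+\tfrac12\|\mathbf e\|^2\ge\mathbf b^\top\mathbf e-\tfrac12\|\boldsymbol\theta^*-\boldsymbol\theta_v\|^2 .\qquad\blacksquare
$$

#### A.2 Proof of Lemma 2

Rounding $\mathbf b$ changes the regret by at most $m$, so it suffices to treat grid points. Fix a grid point $\mathbf b$ and an interval $I$ with $|I|\le\tau$. All sums and products over $t$ range over $I$. Let $\mathbf u$ minimize $\sum_tF_{t,\mathbf b}$, and let $v$ be the leaf from Lemma 1. Both are deterministic because the losses are fixed in advance.

By (3), $\eta|\hat\ell_{i,t}|\le\eta(2K/\varepsilon+m)\le1/2$ for every leaf $i$. Likewise $\eta|L_{v,t}(\mathbf u)|\le1/2$. We will use $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$.

*From the learner to the expert.* Let $\bar\ell_t=\sum_ip_{i,t}(f_t(\mathbf x_{i,t})+\mathbf b^\top\mathbf s_{i,t})$. Convexity and $\mathbf r(\mathbf x_{i,t})\le\mathbf s_{i,t}$ give $F_{t,\mathbf b}(\mathbf x_t(\mathbf b))\le\bar\ell_t$.

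Since $\mathbb E_tW_t=1-\eta\bar\ell_t\le e^{-\eta\bar\ell_t}$, the positive variable $\prod_tW_te^{\eta\bar\ell_t}$ has mean at most 1. By Markov's inequality, except with probability $e^{-\Lambda}$,

$$
\eta\sum_t\bar\ell_t\le\Lambda-\sum_t\ln W_t .
$$

The weight of $v$ is at least $\gamma/N$ at the start of $I$ and at most 1 after its end. Unrolling the update and using $(1-\gamma)^T\ge1/e$ gives

$$
\prod_tW_t\ge\frac{\gamma}{eN}\prod_t(1-\eta\hat\ell_{v,t})\ge e^{-\Lambda}\prod_t(1-\eta\hat\ell_{v,t}).
$$

Therefore

$$
\sum_tF_{t,\mathbf b}(\mathbf x_t(\mathbf b))\le\sum_t\hat\ell_{v,t}+\eta\sum_t\hat\ell_{v,t}^2+\frac{2\Lambda}\eta.\tag{5}
$$

*From the expert to the comparator.* On any interval, projected gradient descent has regret at most the squared diameter over $2\eta$, plus $\eta/2$ times the sum of squared gradient norms [Zinkevich, 2003]. Apply this to expert $v$ with comparator $(\mathbf u,\mathbf r(\mathbf u))$. Using $\|\mathbf s_{v,t}-\boldsymbol\theta_v\|^2\le4m$ and Lemma 1, we obtain

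$$
\sum_t\hat\ell_{v,t}\le\sum_t\big(L_{v,t}(\mathbf u)+\mathbf b^\top\mathbf r(\mathbf u)\big)+\frac{m\varepsilon\tau}2+\frac{1+m}{2\eta}+\frac\eta2\sum_t\big(M(L_{v,t})^2+4m\big).\tag{6}
$$

*From the surrogate to the loss.* Since $\mathbb E_tL_{v,t}(\mathbf u)\le f_t(\mathbf u)$, the positive variable $\prod_t(1+\eta L_{v,t}(\mathbf u))e^{-\eta f_t(\mathbf u)}$ has mean at most 1. So, except with probability $e^{-\Lambda}$,

$$
\sum_tL_{v,t}(\mathbf u)\le\sum_tf_t(\mathbf u)+\eta\sum_tM(L_{v,t})^2+\frac\Lambda\eta.\tag{7}
$$

Add (5)–(7) and use $\hat\ell_{v,t}^2\le2M(L_{v,t})^2+2m^2$. The terms containing $M$ total at most $4\eta V$. All other error terms are $O(\varepsilon\tau)$ by (3). A union bound over $I$ and the grid gives failure probability at most $2T^2(T+1)^me^{-\Lambda}\le2\delta/3$. ∎

#### A.3 Proof of Theorem 1

The surrogates are unbiased and $M(L_{v,t})\le2N=2K$, so Lemma 2 applies.

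Let $X$ be the number of times a given leaf is drawn in a given interval of length at most $\tau$. Then $\mathbb Ee^X\le e^{2\tau/N}$, so $X\le2\tau/N+\Lambda$ except with probability $e^{-\Lambda}$. By (2), $\Lambda\le\tau/N$. A union bound over at most $T^3$ pairs shows that, except with probability $\delta/3$,

$$
V\le4N^2\cdot3\tau/N=12K\tau .
$$

Hence $\mathrm{PAR}(\tau)=O(\varepsilon\tau)$. Since (2) fails at $J+1$, we have $2^{(m+4)(J+1)}>\tau/((4+2m)\Lambda)$. This gives $\varepsilon=O((\Lambda/\tau)^{2/(m+4)})$. ∎

#### A.4 Proof of Lemma 3

Every node satisfies

$$
1/\pi_v\le S\,2^{J(m-2)/2}\,4^J\le K/\varepsilon.\tag{8}
$$

Put $\rho_t=\eta\mathbb 1\{v_t=v\}/\pi_v$. By (3) and (8), $\rho_t\le1$ and $\eta\le1$.

Let $\Delta\mathbf x_t$, $\Delta\mathbf s_t$ and $\Delta\boldsymbol\theta$ denote the differences between $v$ and its parent. Then $\|\Delta\boldsymbol\theta\|^2=m4^{-j}$. By (4), the two nodes receive the same surrogate unless $v_t=v$, so $\eta(\nabla L_{v,t}-\nabla L_{v',t})=\rho_t\mathbf d_{v,t}$.

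Write $\Phi_t=\|\Delta\mathbf x_t\|^2+\|\Delta\mathbf s_t\|^2$. Projection does not increase distances, so

$$
\begin{aligned}
\Phi_{t+1}&\le\|\Delta\mathbf x_t-\rho_t\mathbf d_{v,t}\|^2+\|(1-\eta)\Delta\mathbf s_t+\eta\Delta\boldsymbol\theta\|^2\\
&\le\Phi_t-\rho_t\|\mathbf d_{v,t}\|^2+\eta m4^{-j}.
\end{aligned}
$$

The second line uses (1) and $\rho_t\le1$ for the first term, and convexity of $\|\cdot\|^2$ for the second. Sum over $I$ and divide by $\eta$. Since $0\le\Phi_t\le1+m$, the quantity in the lemma is at most $(1+m)/\eta+m4^{-j}\tau$. Finally, $1/\eta\le\varepsilon\tau\le4^{-j}\tau$. ∎

#### A.5 Proof of Theorem 2

Let $v$ be a node other than the root. By convexity, $A_{v,t}-A_{v',t}$ is nonnegative at $\mathbf x_{v,t}$ and nonpositive at $\mathbf x_{v',t}$. It therefore vanishes somewhere in $\mathcal D$. As $\mathcal D$ has diameter at most 1,

$$
M(A_{v,t}-A_{v',t})\le\|\mathbf d_{v,t}\|\le2 .
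$$

With $M(A_{\mathrm{root},t})\le2$ and (8), this verifies the hypotheses of Lemma 2.

Fix a leaf and an interval of length at most $\tau$. The leaf's surrogate is nonzero only when $v_t$ lies on its branch. Rounds that draw the root contribute at most $4S^2\tau$ to $\sum_tM(L_{v,t})^2$. By Lemma 3, rounds that draw the branch node of depth $j\ge1$ contribute at most

$$
(1+2m)4^{-j}\tau\cdot S\,2^{j(m+2)/2}=(1+2m)\,\tau S\,2^{j(m-2)/2}.
$$

Summing over $j$ gives $V\le(5+2m)K\tau$ on every run. Thus $\mathrm{PAR}(\tau)=O(\varepsilon\tau)$ with probability at least $1-\delta$.

Since (2) fails at $J+1$, we have $\varepsilon^2=O(K_{J+1}\Lambda/\tau)$. Now:

- for $m=1$, $K_{J+1}\le12$;
- for $m=2$, $K_{J+1}=(J+2)^2=O(\log^22\tau)$;
- for $m\ge3$, $K_{J+1}=O(\varepsilon^{-(m-2)/2})$.

Solving for $\varepsilon$ gives the three bounds. ∎

### B Proofs of the Lower Bounds

#### B.1 A Common Construction

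The symbols $N$ and $\varepsilon$ are redefined in this section. For an integer $\nu\ge2$, let $\mathbf c_1,\dots,\mathbf c_N$ list the points of $\{1/\nu,\dots,1\}^m$, and set

$$
N=\nu^m,\qquad\varepsilon=1/(2\nu^2).
$$

The domain consists of the points $\mathbf x=(\mathbf w,\mathbf y,a,\mathbf s)$, where $\mathbf w$ lies in the probability simplex of $\mathbb R^N$, $\mathbf y\in[-n^{-1/2},n^{-1/2}]^n$, and

$$
a=\tfrac12\sum_lw_l\|\mathbf c_l\|^2,\qquad\mathbf s=\mathbf 1-\sum_lw_l\mathbf c_l .
$$

It is convex and has diameter $O(1)$. Let $\mathbf r(\mathbf x)=\mathbf s$. For $\mathbf b=\mathbf c_j$, there is a constant $C_j$ such that

$$
a+\mathbf b^\top\mathbf s-C_j=\tfrac12\sum_lw_l\|\mathbf c_l-\mathbf c_j\|^2\ge\varepsilon(1-w_j),\tag{9}
$$

and both sides vanish when $w_j=1$. Call the set $\{w_j>1/2\}$ *cell $j$*. The cells are disjoint.

Given signs $\boldsymbol\sigma_j\in\{\pm1\}^n$, define

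$$
\beta_j=\frac{\boldsymbol\sigma_j^\top\mathbf y}{\sqrt n}\in[-1,1],\qquad\alpha_j=\frac{1+\beta_j}4-(1-w_j),\qquad h_j=(\alpha_j)_+^2 .
$$

On the domain $\alpha_j\le w_j-1/2$, so $h_j$ and its gradient vanish outside cell $j$. Let $\mathbf u_j$ be the point with $w_j=1$ and $\mathbf y=-\boldsymbol\sigma_j/\sqrt n$. Every $h_l$ vanishes at $\mathbf u_j$. For $z\ge0$ and $q\in[0,1/2]$ we have $z+(q-z)_+^2\ge z+q^2-2qz\ge q^2$. Hence

$$
(1-w_j)+h_j\ge(1+\beta_j)^2/16.\tag{10}
$$

*Smoothness.* Any sum $\sum_{j\in\mathcal J}h_j$ agrees on the domain, in value and gradient, with $\frac{17}{16}\mathrm{dist}^2(\cdot,P)$, where $P=\bigcap_{j\in\mathcal J}\{\alpha_j\le0\}$. To see this, note that $\|\nabla\alpha_j\|^2=17/16$, and that $\alpha_j+\alpha_l\le0$ on the domain for $l\ne j$. If $\alpha_j>0$, projecting onto $\{\alpha_j\le0\}$ raises each other $\alpha_l$ by at most $\alpha_j/17$, so the projection lies in $P$. Squared distance to $P$ is convex with a 2-Lipschitz gradient on the whole space, and we use it to extend the sum.

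All losses below satisfy the required assumptions with $O(1)$ in place of 1. Rescaling $\mathbf x$, and dividing $f_t$ and $\mathbf r$ by a common constant, normalizes them and changes the regret by a constant factor.

Once $j$ is chosen, $\mathbf w_t,\mathbf y_t,\beta_{j,t}$ refer to the decision $\mathbf x_t(\mathbf c_j)$. Signs are independent and uniform. A lower bound in expectation over random losses implies the same bound for some fixed sequence.

#### B.2 Proof of Theorem 3

**(a)** Take $\nu=\lceil(16\tau)^{1/(m+4)}\rceil$ and $n=N$. With $\mathbf z=(\mathbf w,\mathbf y)$ and $h=\sum_lh_l$, let

$$
f_t(\mathbf x)=a+\varepsilon h(\mathbf z)+\zeta_t+\boldsymbol\xi_t^\top\mathbf z .
$$

For the moment, the vectors $(\zeta_t,\boldsymbol\xi_t)$ are independent $\mathcal N(\mathbf 0,I_{2N+1}/N)$. Extend the learner arbitrarily to replies outside the allowed range. It makes at most $\tau$ queries, so some cell $j$ receives at most $\tau/N$ of them in expectation.

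Given the query point, the reply is equivalent to the Gaussian vector

$$
\varepsilon\big(h-\mathbf z^\top\nabla h,\ \nabla h\big)+(\zeta_t,\boldsymbol\xi_t).
$$

Flip one sign $\sigma_{j,i}$. Outside cell $j$, nothing changes. Inside it, $\alpha_j$ changes by at most $1/(2\sqrt N)$, and so does $\nabla\alpha_j$ in norm. Since $(\alpha_j)_+\le1/2$, the value $h$ changes by at most $0.5/\sqrt N$ and $\nabla h$ by at most $1.6/\sqrt N$. As $\|\mathbf z\|\le\sqrt2$, the mean moves by at most $4\varepsilon/\sqrt N$.

Each query in cell $j$ thus contributes at most $8\varepsilon^2$ to the Kullback–Leibler divergence between the two transcripts. By the chain rule and the inequalities of Pinsker and Jensen, their total variation distance, averaged over the signs, is at most $\sqrt{4\varepsilon^2\tau/N}\le1/4$. Hence $|\mathbb E\,\sigma_{j,i}y_{t,i}|\le1/(4\sqrt N)$ for each $i$, and $|\mathbb E\beta_{j,t}|\le1/4$.

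To make the losses bounded, replace each noise vector by zero when its norm exceeds 4. In a given round this has probability at most $e^{-4N}2^{(2N+1)/2}\le e^{-2N}$. So $\mathbb E\beta_{j,t}$ changes by at most $2\tau e^{-2N}$, which is at most $1/4$ for $\tau\ge\tau_0$.

The truncated noise has mean zero and is independent of $\mathbf x_t(\mathbf c_j)$ and $\mathbf u_j$. By (9), (10) and Jensen's inequality, the expected regret against $\mathbf u_j$ is at least

$$
\frac\varepsilon{16}\sum_{t\le\tau}(1+\mathbb E\beta_{j,t})^2\ge\frac{\varepsilon\tau}{64}.\tag{11}
$$

**(b)** Take $\nu=\lceil(2k\tau)^{1/(m+2)}\rceil$, $n=1$ and $f_t=a+\sum_l\chi_{l,t}h_l$, where the $\chi_{l,t}$ are independent Bernoulli($\varepsilon$) variables. Some cell $j$ receives at most $k\tau/N$ queries in expectation.

Whether cell $j$ is queried in round $t$ is independent of $\chi_{j,t}$, because replies outside the cell do not involve it. So the probability of ever querying cell $j$ while $\chi_{j,t}=1$ is at most $\varepsilon k\tau/N\le1/4$. Until that happens, the runs with $\sigma_j=1$ and $\sigma_j=-1$ coincide. Hence $|\mathbb E\beta_{j,t}|\le1/4$. Since $\chi_{j,t}$ is independent of the decision and the signs, (11) holds again.

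**(c)** Take $\nu=\lceil(2k\tau)^{1/(m+4)}\rceil$ and $n=4\nu^4$, so that $n^{-1/2}=\varepsilon$. In every round use

$$
f(\mathbf x)=a+\Big(\max_{l,i}\big[\varepsilon(2w_l-1)+\sigma_{l,i}y_i\big]\Big)_+ .
$$

The second term vanishes at each $\mathbf u_j$.

To answer a query, order the pairs $(l,i)$ by decreasing $\varepsilon(2w_l-1)+|y_i|$, breaking ties lexicographically. Inspect their signs in this order until $\sigma_{l,i}y_i\ge0$ or the list ends. No later piece can exceed the one at which the scan stops. So the inspected signs determine the value of $f$ and a subgradient, which the oracle returns.

Given all inspections so far, the remaining signs are uniform. Each newly inspected sign stops the scan with probability at least $1/2$, so a query inspects at most two new signs in expectation. Some row $j$ therefore has at most $2k\tau/N\le n/4$ inspected signs in expectation. With probability at least $3/4$, it is never fully inspected.

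In each round, then, with probability at least $3/8$ some $i$ has $\sigma_{j,i}y_{t,i}\ge0$. On that event, (9) shows that the excess loss over $\mathbf u_j$ is at least

$$
\varepsilon\big[(1-w_{t,j})+(2w_{t,j}-1)_+\big]\ge\varepsilon/2 .
$$

The excess is never negative, so the expected regret is at least $3\varepsilon\tau/16$.

**(d)** Take $\nu=\lceil(2k)^{1/m}\rceil$ and $n=1$, and run the learner on $f_t=a$. Some cell $j$ goes unqueried in at least $\tau/2$ rounds. Add $\varepsilon h_j$ to the loss in exactly those rounds. The replies are unchanged, so the decisions do not depend on $\sigma_j$, and $\mathbb E\beta_{j,t}=0$. By (9) and (10), the expected regret is at least $\varepsilon\tau/32$.

In each case, substituting $\varepsilon=1/(2\nu^2)$ gives the stated bound. ∎

#### B.3 Proof of Theorem 4

Take $\nu=\lceil(32k\tau)^{1/m}\rceil$ and $n=1$, and run the learner on $f_t=a$. If some weight $\mathbf c_j$ has expected regret at least $\varepsilon T/64$ on $[1,T]$, the first alternative holds. Otherwise (9) gives $\sum_{t\le T}\mathbb E(1-w_{t,j})\le T/64$ for every $j$, where $w_{t,j}$ refers to $\mathbf x_t(\mathbf c_j)$.

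Choose $\lfloor T/\tau\rfloor$ disjoint intervals of length $\tau$. They cover at least $T/2$ rounds, and at most $k\tau\le N/32$ cells are queried in each. Averaging over these intervals and over $j$ yields a pair $(I,j)$ with

$$
\frac1\tau\sum_{t\in I}\mathbb E(1-w_{t,j})+\Pr(\text{cell }j\text{ is queried during }I)\le\frac1{32}+\frac1{32}=\frac1{16}.
$$

Now add $(w_j-1/2)_+^2$ to the losses in $I$. The two runs coincide until cell $j$ is queried during $I$. So in the new run, the average of $\mathbb Ew_{t,j}$ over $I$ is at least $15/16$. By Jensen's inequality, the added term costs the learner at least $(7/16)^2\tau$ in expectation.

Compare with a point having $w_l=1$, where $\|\mathbf c_l-\mathbf c_j\|=1/\nu$. The added term vanishes there, and its excess in (9) is $\varepsilon\le1/8$ per round. Hence

$$
\mathbb E\,\mathrm R_I(\mathbf c_j)\ge\Big(\frac{49}{256}-\frac18\Big)\tau\ge\frac\tau{16}.\qquad\blacksquare
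$$
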